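# Binomial Moment Comparison for a Simpler Proof of the Laplacian Matrix Sampling Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the main guarantee for Laplacian matrix sampling (LMS), the algorithm of Chiu, Zhang, He, Wang, and Swami for designing the communications in decentralized learning. The guarantee compares the total cost of LMS with that of the optimal design. Its difficulty lies in the concentration of a randomly sampled Laplacian, which existing proofs obtain from general theorems on random matrices. We give a short self-contained proof based on one observation: a positive semi-definite matrix and a rank-one projection both have nonnegative entries in a suitable basis. One induction then bounds every spectral moment of the normalized sample by the same moment of a binomial variable, and the scalar Chernoff calculation gives both tails. The only theorem needed from matrix analysis is the spectral theorem. The guarantee is recovered in full, with an explicit constant and for every network size.**

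***Index Terms*—Decentralized learning, Laplacian matrix sampling, spectral sparsification, matrix concentration, moment comparison.**

## I. Introduction

In decentralized learning, activating more links lowers the number of iterations but makes each iteration more expensive. Chiu et al. [1] proposed LMS to balance these effects. Their main result [1, Theorem IV.5] states that, under homogeneous link costs, LMS is nearly optimal whenever the optimal design activates sufficiently many links.

The proof in [1] is the last step of a long chain. It invokes the sparsification theorem of Spielman and Srivastava [2], which invokes a law of large numbers for matrices [3], which rests on Rudelson's inequality [4] and hence on the noncommutative Khintchine inequality. In this work, we replace the whole chain by a direct argument. We exploit a feature that the general theorems do not use: after normalization, each sampled link contributes exactly a *rank-one projection*.

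### A. Related Work

**Spectral sparsification.** Sampling by effective resistances, and the normalization that turns links into isotropic vectors, are due to [2]. Current expositions, e.g., [5], shorten the analysis by citing a matrix Bernstein or Chernoff inequality, which then carries the difficulty.

**Matrix concentration.** Ahlswede and Winter [6] introduced the use of Markov's inequality on the trace of a matrix exponential. They bounded this trace by the Golden–Thompson inequality, as did Oliveira [7], while Tropp [8] used Lieb's concavity theorem. Closest to our work are the proofs that avoid both tools: Mackey et al. [9] use exchangeable pairs, and Tropp [10] uses symmetrization and an elementary Khintchine-type inequality. We share with [9], [10] the idea of isolating one summand inside a trace. Section V compares the arguments.

**Borrowed techniques.** The basis in Lemma III.1 gives the familiar arrowhead form of a symmetric matrix. Entrywise nonnegativity in a suitable basis is a known way to settle special cases of the Bessis–Moussa–Villani conjecture; see [11]. Our recursion for binomial moments is the classical size-bias identity [12], and passing to complements for the lower tail is standard [6], [8]. The final step from one sparsifier to the total cost, by Jensen's inequality and a feasibility argument, follows [1]. We have not seen Lemma III.2, or this derivation of the sparsification bound, in earlier work.

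### B. Summary of Contributions

1) We bound the spectral moments of a sum of i.i.d. isotropic rank-one projections by binomial moments, using only multiplication of nonnegative matrices and induction.
2) We deduce the sparsifier guarantee [1, Theorem IV.4] by one triangle inequality, in place of an eigenvalue formula and a three-case analysis.
3) We obtain [1, Theorem IV.5] for every constant $c_r\ge 8$ and every number of nodes $m\ge2$, without relying on any result of [1]–[12].

**Roadmap.** Section II states the problem. Section III presents the moment comparison, and Section IV applies it to LMS. Section V compares our proof with existing ones, and Section VI concludes. **Complete proofs are given in the Appendix.**

## II. Background and Problem Formulation

### A. Notations

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_i(\cdot)$ for the $i$-th smallest eigenvalue, and $\log$ for the natural logarithm. Let $J:=\frac1m\mathbf 1\mathbf 1^\top$.

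### B. Designs and Cost Model

Let $G=(V,E)$ be a connected graph with $m\ge2$ nodes, and let $b_\ell$ be the signed incidence vector of link $\ell$. A *Laplacian* is a matrix

$$L(\alpha):=\sum_{\ell\in E}\alpha_\ell b_\ell b_\ell^\top,\qquad \alpha\ge0.$$

Given computation costs $c_i^a\ge0$ and a common transmission cost $c^b>0$, its cost per iteration is

$$c(L(\alpha)):=\sum_{i=1}^m c_i^a+2c^b\,|\{\ell:\alpha_\ell>0\}|. \tag{1}$$

A *design* is a random Laplacian $\hat L$ that takes finitely many values. Its convergence parameter is

$$\rho:=\big\|\mathbb E[(I-\hat L)^2]-J\big\|=\big\|\mathbb E[(I-\hat L-J)^2]\big\|, \tag{2}$$

where the two forms agree because $\hat LJ=J\hat L=0$ and $J^2=J$.

The *expected total cost* of a design is $K(\rho)\,\mathbb E[c(\hat L)]$, where $K$ is the iteration count in [1, Eq. (11)]. We only use that $K$ is positive and nondecreasing on $[0,1)$, and our results hold for any such function. For $\rho\ge1$, convergence is not guaranteed, and both $K(\rho)$ and the total cost are taken to be infinite.

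### C. The LMS Algorithm

LMS [1, Algorithm 3] takes a set $\mathcal Q$ of sample sizes and a set $\mathcal C$ of budgets.

1) It finds a Laplacian $L=L(\alpha)$ that minimizes $\|I-L-J\|$. Denote the minimum by $\tilde\rho_L$.

2) For each $q\in\mathcal Q$, it draws i.i.d. links $\ell_1,\dots,\ell_q$ with probabilities $P_\ell\propto\alpha_\ell R_\ell$, where $R_\ell:=b_\ell^\top L^+b_\ell$ and $L^+$ is the pseudoinverse. It then forms the *sparsifier*

$$L_H:=\frac1q\sum_{i=1}^q\frac{\alpha_{\ell_i}}{P_{\ell_i}}\,b_{\ell_i}b_{\ell_i}^\top. \tag{3}$$

3) Its candidates are $L$, the sparsifiers, and some greedily constructed Laplacians. For each feasible $C\in\mathcal C$, and also for $C=\infty$, it minimizes $\rho$ over the designs supported on the candidates with $\mathbb E[c(\hat L)]\le C$. Among these minimizers, it returns one with the least expected total cost.

As $G$ is connected, small equal weights show that $\tilde\rho_L<1$. Hence $L$ is positive definite on $\mathbf 1^\perp$, and we may define

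$$\delta:=\min\left\{\frac{|1-\lambda_2(L)|}{\lambda_2(L)},\ \frac{|\lambda_m(L)-1|}{\lambda_m(L)}\right\}. \tag{4}$$

The guarantee in [1] divides by $\delta$, so we assume $\delta>0$. The case $\delta=0$ is covered by the remark after Theorem IV.2.

## III. Moment Comparison Framework

### A. Entrywise Bound

We call a $d\times d$ matrix $\Pi$ a *simple projection* if $\Pi=vv^\top$ or $\Pi=I-vv^\top$ for some unit vector $v$. A scalar $\xi\in\{0,1\}$ satisfies $\xi(a+\xi)^k=\xi(a+1)^k$. For simple projections, this identity survives as an inequality.

**Lemma III.1.** For every symmetric positive semi-definite $A$, simple projection $\Pi$, and integer $k\ge0$,

$$\operatorname{Tr}\big(\Pi(A+\Pi)^k\big)\le\operatorname{Tr}\big(\Pi(A+I)^k\big). \tag{5}$$

### B. Comparison with the Binomial Distribution

The right-hand side of (5) is linear in $\Pi$, so it can be averaged exactly.

**Lemma III.2.** Let $\Pi_1,\Pi_2,\dots$ be i.i.d. $d\times d$ simple projections with $\mathbb E[\Pi_i]=\theta I$. Let $S_q:=\sum_{i=1}^q\Pi_i$ and $N_q\sim\mathrm{Binomial}(q,\theta)$. Then for all integers $q,k\ge0$,

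$$\mathbb E[\operatorname{Tr}S_q^k]\le d\,\mathbb E[N_q^k]. \tag{6}$$

*Remark:* Equality holds if $\Pi_i$ projects onto a uniformly random coordinate axis. Thus, throwing $q$ balls into $d$ bins is the worst case for every moment.

Summing the exponential series gives a known tail bound.

**Corollary III.3.** Let $v_1,\dots,v_q$ be i.i.d. unit vectors in $\mathbb R^d$ with $\mathbb E[v_iv_i^\top]=I/d$. Let $S:=\sum_{i=1}^qv_iv_i^\top$ and $\mu:=q/d$. Then for every $\gamma\in(0,1]$,

$$\Pr\{\|S-\mu I\|>\gamma\mu\}\le2d\,e^{-\gamma^2\mu/4}. \tag{7}$$

## IV. Performance Guarantee for LMS

Fix any constant $c_r\ge8$, and let

$$\pi_m:=1-2(m-1)\,m^{-c_r/4}.$$

Since $4(m-1)\le m^2$, we have $\pi_m\ge1/2$.

### A. Analysis of Sparsifiers

**Theorem IV.1.** Let $q\ge c_rm\log m$ and $\epsilon:=\frac1\delta\sqrt{c_rm\log m/q}$. With probability at least $\pi_m$, the sparsifier (3) satisfies

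$$\|I-L_H-J\|\le(1+\epsilon)\tilde\rho_L. \tag{8}$$

This implies [1, Theorem IV.4], because limiting the number of links can only raise the minimum $\tilde\rho_L$.

### B. Analysis of the Overall Solution

**Theorem IV.2** (cf. [1, Theorem IV.5])**.** Let $C^*$ and $\rho^*$ be the expected cost per iteration and the parameter (2) of an optimal design. Define

$$C_E^*:=\Big\lfloor\frac1{2c^b}\Big(C^*-\sum_{i=1}^mc_i^a\Big)\Big\rfloor,\qquad\epsilon:=\frac1\delta\sqrt{\frac{c_rm\log m}{C_E^*}}.$$

Suppose that $C_E^*\ge c_rm\log m$, $C_E^*\in\mathcal Q$, and $C^*\in\mathcal C$. Then, with probability at least $\pi_m\ge1/2$, the design returned by LMS has expected total cost at most

$$K\big((1+\epsilon)^2\rho^*\big)\,C^*. \tag{9}$$

*Remark:* (i) The constant in [1] is $c_r=144c_0^2$, where $c_0$ is the constant in [3, Lemma 3.5]. For vectors $y_i\in\mathbb R^k$ and independent uniform signs $s_i$, that lemma reads

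$$\Big(\mathbb E\Big\|\sum_i s_iy_iy_i^\top\Big\|^p\Big)^{1/p}\le c_0\sqrt{p+\log k}\,\max_i\|y_i\|\,\Big\|\sum_iy_iy_i^\top\Big\|^{1/2}.$$

A single unit vector with $k=p=1$ forces $c_0\ge1$. The constant in [1] is therefore at least $144$, and Theorem IV.2 contains the original statement.

(ii) The proof also gives (9) with $(1+\epsilon)^2\rho^*$ replaced by $\big(\sqrt{\rho^*}+\lambda_m(L)\sqrt{c_rm\log m/C_E^*}\big)^2$. This form remains valid when $\delta=0$.

## V. Comparison with Existing Proofs

Each approach in Table I can supply the concentration needed for Theorem IV.2, up to the value of $c_r$. All of them share the normalization of the links and a final use of Markov's inequality, so the table lists what must be proved in between.

**Table I.** Ingredients of the concentration step

| Approach | Matrix inequality to be proved | Probabilistic argument |
|---|---|---|
| Original [1]–[4] | Noncommutative Khintchine inequality | Symmetrization and a self-bounding estimate |
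| [6], [7] | Golden–Thompson inequality | Iteration over the summands |
| [8] | Lieb's concavity theorem | Subadditivity of matrix cumulant generating functions |
| [9] | Generalized Klein inequality, then a mean value trace inequality | Exchangeable pair, conditional variance, and a differential inequality |
| [10] | GM–AM trace inequality, then a Khintchine-type inequality | Symmetrization and a further bound on a random sum of squares |
| This work | Entrywise monotonicity of powers of nonnegative matrices | One induction and the binomial Chernoff calculation |

In our proof, noncommutativity is handled entirely by the choice of basis in Lemma III.1. No matrix function is differentiated, and no limit of matrix products, random signs, or resampled copies are needed.

The simplification comes from specialization. The other approaches apply to far more general summands, whereas Lemma III.2 concerns the i.i.d. projections that LMS generates. Nothing is lost for these: the exponential moment bound (12) below is the same one that Golden–Thompson or Lieb's theorem gives.

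## VI. Conclusion

We gave a self-contained proof of the performance guarantee of LMS. Its central step is an entrywise comparison of two matrices, which lets the recursion for binomial moments run for sums of random projections. The argument gives an explicit constant, applies to all network sizes, and has a success probability that tends to one as the network grows.

## References

[1] C.-C. Chiu, X. Zhang, T. He, S. Wang, and A. Swami, "Laplacian matrix sampling for communication-efficient decentralized learning," *IEEE Journal on Selected Areas in Communications*, 2023.

[2] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," in *ACM STOC*, 2008. arXiv:0803.0929.

[3] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *Journal of the ACM*, vol. 54, no. 4, 2007. arXiv:math/0503442.

[4] M. Rudelson, "Random vectors in the isotropic position," *Journal of Functional Analysis*, 1999.

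[5] J. A. Tropp, "Applied random matrix theory," arXiv:2604.27119, 2026.

[6] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Transactions on Information Theory*, vol. 48, no. 3, pp. 569–579, 2002.

[7] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electronic Communications in Probability*, vol. 15, pp. 203–212, 2010.

[8] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012. arXiv:1004.4389.

[9] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, "Matrix concentration inequalities via the method of exchangeable pairs," *Annals of Probability*, vol. 42, no. 3, pp. 906–945, 2014.

[10] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," arXiv:1506.04711, 2015.

[11] P. Moussa, "On the representation of $\operatorname{Tr}(e^{A-\lambda B})$ as a Laplace transform," *Reviews in Mathematical Physics*, 2000.

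[12] R. Arratia, L. Goldstein, and F. Kochman, "Size bias for one and all," *Probability Surveys*, 2019.

## Appendix

*Proof of Lemma III.1.* Let $v$ be the unit vector defining $\Pi$. By the spectral theorem, $v^\perp$ has an orthonormal basis $u_2,\dots,u_d$ with $u_i^\top Au_j=0$ for $i\ne j$. Choose the sign of each $u_j$ so that $v^\top Au_j\ge0$.

In the basis $v,u_2,\dots,u_d$, every entry of $A$ is nonnegative (the diagonal ones by semi-definiteness), and $\Pi$ is diagonal with entries in $\{0,1\}$. Thus $0\le A+\Pi\le A+I$ *entrywise*. Taking $k$-th powers, multiplying by $\Pi$, and taking traces preserve this order. □

*Proof of Lemma III.2.* We use induction on $k$, for all $q$ at once. If $k=0$ or $q=0$, both sides are equal. If $q\ge1$ and (6) holds for all exponents up to $k$, then

$$
\begin{aligned}
\mathbb E[\operatorname{Tr}S_q^{k+1}]
&=q\,\mathbb E\big[\operatorname{Tr}\big(\Pi_q(S_{q-1}+\Pi_q)^k\big)\big]&&\text{(symmetry of the summands)}\\
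&\le q\,\mathbb E\big[\operatorname{Tr}\big(\Pi_q(S_{q-1}+I)^k\big)\big]&&\text{(Lemma III.1)}\\
&=q\theta\,\mathbb E\big[\operatorname{Tr}\big((S_{q-1}+I)^k\big)\big]&&\text{(independence)}\\
&\le d\,q\theta\,\mathbb E\big[(N_{q-1}+1)^k\big]&&\text{(expand the power; induction)}.
\end{aligned}\tag{10}
$$

Writing $N_q$ as a sum of i.i.d. Bernoulli variables $\xi_1,\dots,\xi_q$, the same symmetry gives

$$\mathbb E[N_q^{k+1}]=q\,\mathbb E\big[\xi_q(N_{q-1}+\xi_q)^k\big]=q\theta\,\mathbb E\big[(N_{q-1}+1)^k\big]. \tag{11}$$

So the last line of (10) equals $d\,\mathbb E[N_q^{k+1}]$. □

*Proof of Corollary III.3.* Let $N\sim\mathrm{Binomial}(q,1/d)$ and $t\ge0$. Multiplying (6) by $t^k/k!$ and summing these nonnegative terms gives

$$\mathbb E[\operatorname{Tr}e^{tS}]\le d\,\mathbb E[e^{tN}]=d\Big(1+\frac{e^t-1}{d}\Big)^q. \tag{12}$$

The same argument for the simple projections $I-v_iv_i^\top$ gives $\mathbb E[\operatorname{Tr}e^{t(qI-S)}]\le d\,\mathbb E[e^{t(q-N)}]$. Dividing by $e^{tq}$ shows that (12) also holds for negative $t$. Hence, for $|t|\le1$,

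$$\mathbb E[\operatorname{Tr}e^{t(S-\mu I)}]\le d\,e^{\mu(e^t-1-t)}\le d\,e^{\mu t^2}. \tag{13}$$

If $\|S-\mu I\|>\gamma\mu$, then $\operatorname{Tr}e^{t(S-\mu I)}>e^{\gamma^2\mu/2}$ for $t=\gamma/2$ or for $t=-\gamma/2$. By (13) and Markov's inequality, each of these events has probability at most $d\,e^{-\gamma^2\mu/4}$. □

*Proof of Theorem IV.1.* The symmetric matrices $L$ and $L_H$ annihilate $\mathbf 1$, so we may compare them on $\mathbf 1^\perp$. This space has dimension $d=m-1$, it contains every $b_\ell$, and $L$ is invertible on it. The vectors $w_\ell:=L^{-1/2}b_\ell/\sqrt{R_\ell}$ have unit length and satisfy

$$\sum_\ell\alpha_\ell R_\ell\,w_\ell w_\ell^\top=L^{-1/2}LL^{-1/2}=I.$$

Taking traces shows that $P_\ell=\alpha_\ell R_\ell/d$. Therefore the vectors $v_i:=w_{\ell_i}$ meet the conditions of Corollary III.3, and (3) becomes

$$L_H-L=L^{1/2}(S/\mu-I)L^{1/2}.$$

Take $\gamma:=\epsilon\delta=\sqrt{c_rm\log m/q}\le1$, so that $\gamma^2\mu\ge c_r\log m$. By (7), with probability at least $\pi_m$ we have $\|L_H-L\|\le\gamma\lambda_m(L)$. In that event,

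$$\|I-L_H-J\|\le\tilde\rho_L+\gamma\lambda_m(L)\le\tilde\rho_L+\epsilon\,|\lambda_m(L)-1|\le(1+\epsilon)\tilde\rho_L. \tag{14}$$

The second inequality is by (4). The third holds because a top eigenvector of $L$ lies in $\mathbf 1^\perp$, which makes $1-\lambda_m(L)$ an eigenvalue of $I-L-J$. □

*Proof of Theorem IV.2.* Let $\hat L^*$ be the optimal design and $M:=I-\hat L^*-J$. Since $\mathbb E[\hat L^*]$ is a Laplacian, the minimality of $\tilde\rho_L$, Jensen's inequality, and (2) give

$$\tilde\rho_L^2\le\max_{\|x\|=1}\|\mathbb E[Mx]\|^2\le\max_{\|x\|=1}\mathbb E\big[\|Mx\|^2\big]=\big\|\mathbb E[M^2]\big\|=\rho^*. \tag{15}$$

The sparsifier $L_H$ for $q=C_E^*$ is a candidate of LMS. It has at most $C_E^*$ links, so $c(L_H)\le C^*$ by (1). The design that always uses $L_H$ is thus feasible for the budget $C^*\in\mathcal C$. By (8) and (15), with probability at least $\pi_m$, its parameter (2) is

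$$\|I-L_H-J\|^2\le(1+\epsilon)^2\rho^*.$$

In that event, the design that LMS computes for budget $C^*$ has $\rho\le(1+\epsilon)^2\rho^*$ and expected cost per iteration at most $C^*$. As $K$ is nondecreasing, its expected total cost is at most (9), and the design that LMS returns costs no more. □
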